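# A SHORT PROOF FOR LARGE DIMENSIONAL EMPIRICAL LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen, Pan, Yang, and Zhou (2015) showed that a rescaled log empirical likelihood ratio, computed after adding two pseudo-observations, is asymptotically equivalent to Hotelling's $T^2$ when the dimension $p$ is proportional to the sample size $n$. We give a short, self-contained proof. One explicit choice of weights bounds the statistic from above, and the arithmetic-geometric mean inequality bounds it from below. The optimal Lagrange multiplier is never studied, and no result of random matrix theory is used. The proof covers invertible affine images of vectors with i.i.d. standardized components, provided that $\limsup p/n<1$ and that the scale $s$ of the pseudo-observations satisfies $s/n\to\infty$. These assumptions are weaker than the original ones, and the error bound is smaller.

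*Key words and phrases:* Empirical likelihood, Hotelling's $T^2$, large dimensional data, pseudo-observations.

## 1. Introduction

The empirical likelihood (EL) of Owen (1988, 1990) tests a hypothesized mean by asking how much the sample must be reweighted to have that mean. For observations $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, the EL ratio at $\mu$ is

$$
\max\Big\{\prod_{i=1}^n n\omega_i:\ \omega_i\ge0,\ \sum_{i=1}^n\omega_i=1,\ \sum_{i=1}^n\omega_i(\mathbf x_i-\mu)=\mathbf 0\Big\}. \tag{1.1}
$$

When $p$ is fixed and $\mu$ is the true mean, minus twice its logarithm has a chi-square limit. Normal limits for growing $p$ were obtained, under various moment conditions, by Hjort, McKeague, and Van Keilegom (2009), Chen, Peng, and Qin (2009), and Shen and Xu (2026). All of these require $p/n\to0$. For larger $p$, the constraints in (1.1) often have no solution (Tsao (2004)).

Chen, Variyath, and Abraham (2008) made the constraints solvable by adding an artificial point to the sample. Emerson and Owen (2009) used two points, placed symmetrically about the sample mean at a distance governed by a parameter $s$. They showed that, for a fixed data set, the rescaled statistic tends to Hotelling's $T^2$ as $s\to\infty$. The main theorem of Chen, Pan, Yang, and Zhou (2015), henceforth CPYZ, gives this equivalence with an error rate when $p/n\to c\in(0,1)$ and $s/n^{3/2}\to\infty$. Cui, Li, Yang, and Zhou (2020) later proposed another two-point construction for $c\ge1$.

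The only proof of the CPYZ theorem known to us is the original one. It locates the optimal $p$-dimensional Lagrange multiplier through four successive estimates, each proved in a supplement, and inserts the result in a Taylor expansion. It also draws on the limits of extreme sample eigenvalues, a strong law of Bai and Yin (1993), and the central limit theorem of Pan and Zhou (2011).

In this paper, we bound the value of the optimization problem without solving it. The two artificial points are so remote that transferring a small amount of weight from one to the other moves the mean to $\mu$. This gives an upper bound on the log EL ratio statistic. Projecting the data on a single direction and applying the arithmetic-geometric mean inequality gives a matching lower bound. Both bounds are deterministic and do not involve $p$. Probability is needed only to show that $T^2/n$ is well defined and bounded in probability, and we prove this from Pythagoras' theorem and Markov's inequality.

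The tools are classical. The lower bound is the easy half of the convex duality for EL (Owen (2001)). Our treatment of $T^2$ uses the step-down factorization of Wilks' determinant ratio (Roy (1958)); Li, Pan, and Zhou (2026) use a closely related recursion to study the limit law of $T^2$. We also need a lower bound on the distance from a random vector to a subspace. Stronger bounds of this kind are known (Rudelson and Vershynin (2015)), and our short proof is in the spirit of the argument of Odlyzko (1988), which exposes one coordinate at a time.

Section 2 states the results. Section 3 compares the deterministic bounds with values published by CPYZ. Complete proofs are in the Appendix.

## 2. Balanced Adjusted Empirical Likelihood

Let $\bar{\mathbf x}$ be the sample mean, and write

$$
\mathbf S=\frac1{n-1}\sum_{j=1}^n(\mathbf x_j-\bar{\mathbf x})(\mathbf x_j-\bar{\mathbf x})',\qquad T^2=n(\bar{\mathbf x}-\mu)'\mathbf S^{-1}(\bar{\mathbf x}-\mu).
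$$

Put $\tilde{\mathbf u}=(\bar{\mathbf x}-\mu)/\|\bar{\mathbf x}-\mu\|$ and $c_{\tilde{\mathbf u}}=(\tilde{\mathbf u}'\mathbf S^{-1}\tilde{\mathbf u})^{-1/2}$. For $s>0$, the pseudo-observations of Emerson and Owen (2009) are

$$
\mathbf x_{n+1}=\mu-sc_{\tilde{\mathbf u}}\tilde{\mathbf u},\qquad \mathbf x_{n+2}=2\bar{\mathbf x}-\mu+sc_{\tilde{\mathbf u}}\tilde{\mathbf u}. \tag{2.1}
$$

With $N=n+2$, the log balanced adjusted empirical likelihood (BAEL) statistic is $W(\mu)=-2\log R(\mu)$, where

$$
R(\mu)=\max\Big\{\prod_{i=1}^N N\omega_i:\ \omega_i\ge0,\ \sum_{i=1}^N\omega_i=1,\ \sum_{i=1}^N\omega_i(\mathbf x_i-\mu)=\mathbf 0\Big\}. \tag{2.2}
$$

We call weights *feasible* if they satisfy the constraints in (2.2).

Two degenerate cases need a convention. If $\bar{\mathbf x}=\mu$, let $\tilde{\mathbf u}$ be any unit vector. Equal weights are then feasible, so $W(\mu)=T^2=0$. If $\mathbf S$ is singular, the two statistics may be given arbitrary values.

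### 2.1. Normal approximation

The main result compares $W(\mu)$ with $T^2$.

**Theorem 1.** *Assume the following.*

1. *$\mathbf x_j=\Gamma\mathbf z_j+\mu$ for $j=1,\dots,n$, where the $np$ components of $\mathbf z_1,\dots,\mathbf z_n$ are i.i.d. from a fixed law with mean $0$ and variance $1$.*
2. *$\Gamma$ is a nonrandom invertible $p\times p$ matrix.*
3. *$p$ and $s$ depend on $n$ in such a way that $\limsup p/n<1$ and $n/s\to0$.*

*Then, as $n\to\infty$, $\mathbf S$ is invertible with probability tending to one, and*

$$
\frac{2s^2W(\mu)}{(n+2)^2}-\frac{T^2}{n}=O_p\Big(\frac1s+\frac{n^2}{s^2}\Big)=o_p\Big(\frac ns\Big). \tag{2.3}
$$

As in CPYZ, the central limit theorem for $T^2$ then carries over to $W(\mu)$. Let $c_n=p/n$ and

$$
\zeta_n=\sqrt{\frac{n}{2c_n(1-c_n)^{-3}}}\Big(\frac{2s^2W(\mu)}{(n+2)^2}-\frac{c_n}{1-c_n}\Big).
$$

**Corollary 1.** *Assume conditions 1 and 2 of Theorem 1. If the components have a finite fourth moment, $c_n\to c\in(0,1)$, and $n^{5/4}/s\to0$, then $\zeta_n\xrightarrow{d}N(0,1)$.*

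**Remark 1.** Theorem 1 contains Theorem 1 of CPYZ, whose error term is $o_p(n/s)+o_p(1/n)$. They assume in addition a finite fourth moment, $\Gamma=\Sigma^{1/2}$ with the eigenvalues of $\Sigma$ bounded away from zero and infinity, $p/n\to c\in(0,1)$, and $n^{3/2}/s\to0$.

**Remark 2.** The proof consists of a deterministic inequality (Lemma A.1) and the bound $T^2/n=O_p(1)$ (Lemma A.2). CPYZ take the latter from the literature. Thus Lemma A.1 alone replaces their five-step argument, while Lemma A.2 removes the need for the random matrix results that they cite.

### 2.2. Calibration by the $F$ distribution

The calibration recommended by CPYZ remains valid over the wider range of $s$. We state it in terms of distribution functions.

**Corollary 2.** *Let $Y_n$ have the $F(p,n-p)$ distribution. Under the assumptions of Corollary 1,*

$$
\sup_x\Big|P(\zeta_n\le x)-P\Big(\frac{Y_n-1}{\sqrt{2/p+2/(n-p)}}\le x\Big)\Big|\to0 .
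$$

## 3. Data Analysis

Because Lemma A.1 is deterministic, it can be checked on a single data set. Write $r^2=T^2/n$ and $\varsigma=2s^2W(\mu)/N^2$. With $t$ and $\kappa$ as in (A.1), the lemma says that

$$
\frac{r^2(1-t^2-\kappa)}{(1+r/s)^2}\le\varsigma\le\frac{r^2(1+t^2)}{(1+r/s)^2} \tag{3.1}
$$

whenever $t\le1/2$ and $\kappa\le1$. Table 2 of CPYZ reports $r^2$ and $\varsigma$ for stock returns in ten sectors of the S&P 500, with $n=125$ and $s=n^2$. Table 1 evaluates (3.1) for the four sectors of largest dimension.

Table 1. The bounds (3.1), rounded outward, and the values of $r^2$ and $\varsigma$ reported by CPYZ.

| Sector | $p$ | $r^2$ | Lower bound | $\varsigma$ | Upper bound |
|---|---|---|---|---|---|
| Consumer discretionary | 86 | 2.074632 | 2.07417 | 2.074215 | 2.07433 |
| Financials | 82 | 1.782221 | 1.78186 | 1.78189 | 1.78197 |
| Information technology | 69 | 1.238833 | 1.23862 | 1.238644 | 1.23869 |
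| Industrials | 62 | 0.7947569 | 0.79465 | 0.794661 | 0.79468 |

CPYZ observed that $\varsigma<r^2$ in all their computations. Since $t^2\le N^2r^2/(4s^2)$, the upper bound in (3.1) forces this inequality when $0<r\le8s/N^2$. All ten sectors satisfy that condition.

## Appendix

Throughout, $N=n+2$ and $r=(T^2/n)^{1/2}$.

**Lemma A.1.** *Let $\mathbf x_1,\dots,\mathbf x_n,\mu$ be any points of $\mathbb R^p$ with $\mathbf S$ invertible, and set*

$$
t=\frac{Nr}{2(s+r)},\qquad \kappa=\frac{N(1+r^2)}{s^2}. \tag{A.1}
$$

*If $t\le1/2$ and $\kappa\le1$, then*

$$
2t^2(1-t^2-\kappa)\le W(\mu)\le2t^2(1+t^2).
$$

**Proof.** All three terms vanish if $r=0$, so let $r>0$. Put $\mathbf v=(\bar{\mathbf x}-\mu)/r$. Then $\mathbf v'\mathbf S^{-1}\mathbf v=1$ and $\mathbf v=c_{\tilde{\mathbf u}}\tilde{\mathbf u}$, so by (2.1),

$$
\bar{\mathbf x}-\mu=r\mathbf v,\qquad \mathbf x_{n+1}-\mu=-s\mathbf v,\qquad \mathbf x_{n+2}-\mu=(s+2r)\mathbf v. \tag{A.2}
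$$

We use the elementary inequality

$$
\log(1+x)\ge x-x^2,\qquad x\ge-1/2. \tag{A.3}
$$

**Step 1 (upper bound).** Take $(\omega_1,\dots,\omega_N)=N^{-1}(1,\dots,1,1+t,1-t)$. These weights are feasible, because (A.2) gives

$$
N\sum_{i=1}^N\omega_i(\mathbf x_i-\mu)=\{nr-(1+t)s+(1-t)(s+2r)\}\mathbf v=\{Nr-2t(s+r)\}\mathbf v=\mathbf 0 .
$$

Hence $R(\mu)\ge1-t^2$, and $W(\mu)\le2(t^2+t^4)$ by (A.3).

**Step 2 (lower bound).** Define the scalars $g_i=\mathbf v'\mathbf S^{-1}(\mathbf x_i-\mu)$ and $\lambda=t/(s+r)$. The numbers $g_1,\dots,g_n$ have sample mean $r$ and sample variance $\mathbf v'\mathbf S^{-1}\mathbf S\mathbf S^{-1}\mathbf v=1$. Therefore

$$
\lambda\Big(2r+\sum_{i=1}^ng_i\Big)=\lambda Nr=2t^2,\qquad
\lambda^2\Big(2r^2+\sum_{i=1}^ng_i^2\Big)=\lambda^2(Nr^2+n-1)\le t^2\kappa. \tag{A.4}
$$

Since $t^2\kappa\le1/4$, we have $|\lambda g_i|\le1/2$ for $i\le n$. By (A.2), the numbers $1+\lambda g_{n+1}$ and $1+\lambda g_{n+2}$ equal $1+\lambda r-t$ and $1+\lambda r+t$. They are positive, and their product is

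$$
(1+\lambda r)^2-t^2\ge(1+\lambda r)^2(1-t^2). \tag{A.5}
$$

Any feasible weights satisfy $\sum_{i=1}^N\omega_ig_i=0$, so the arithmetic-geometric mean inequality gives

$$
\prod_{i=1}^N\{N\omega_i(1+\lambda g_i)\}\le\Big\{\sum_{i=1}^N\omega_i(1+\lambda g_i)\Big\}^N=1 .
$$

Thus $R(\mu)\prod_{i=1}^N(1+\lambda g_i)\le1$. Taking logarithms and applying (A.5), then (A.3) and (A.4), we obtain

$$
\begin{aligned}
\frac{W(\mu)}2&\ge\log(1-t^2)+2\log(1+\lambda r)+\sum_{i=1}^n\log(1+\lambda g_i)\\
&\ge-t^2-t^4+2t^2-t^2\kappa=t^2(1-t^2-\kappa). \qquad\square
\end{aligned}
$$

**Lemma A.2.** *Under the assumptions of Theorem 1, $\mathbf S$ is invertible with probability tending to one, and $r=O_p(1)$.*

**Proof.** Fix $\epsilon>0$ such that $p\le(1-2\epsilon)n$ for all large $n$, and consider only such $n$. For a subspace $V\subset\mathbb R^n$, let $d(\cdot,V)$ be the Euclidean distance to $V$ and $\mathbf Q$ the orthogonal projection onto $V^\perp$. For $\boldsymbol\xi,\mathbf a\in\mathbb R^n$, Pythagoras' theorem gives

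$$
d^2(\boldsymbol\xi,V)=d^2(\boldsymbol\xi,V+\mathbb R\mathbf a)+(\mathbf q'\boldsymbol\xi)^2, \tag{A.6}
$$

where $\mathbf q=\mathbf Q\mathbf a/\|\mathbf Q\mathbf a\|$ if $\mathbf a\notin V$, and $\mathbf q=\mathbf 0$ otherwise. We use this identity twice.

**Step 1 (distance to a subspace).** Let $\boldsymbol\xi=(\xi_1,\dots,\xi_n)'$ have i.i.d. coordinates with the law in condition 1. We claim that there is $\delta>0$, independent of $n$, such that for every nonrandom $V$ with $\dim V\le p$,

$$
P\{d^2(\boldsymbol\xi,V)\le\delta n\}\le e^{-\delta n}. \tag{A.7}
$$

The function $b\mapsto E\exp\{-\epsilon(\xi_1-b)^2\}$ is continuous and vanishes at infinity. It is everywhere less than one, because $\xi_1$ is not constant. So its supremum $\rho$ lies in $(0,1)$.

Let $f(V)=E\exp\{-d^2(\boldsymbol\xi,V)\}$. If $\dim V\le(1-\epsilon)n$, then $\operatorname{tr}\mathbf Q\ge\epsilon n$, so $Q_{ii}\ge\epsilon$ for some $i$. Apply (A.6) with $\mathbf a$ equal to the coordinate vector $\mathbf e_i$, so that $q_i^2=Q_{ii}$. The first term on the right of (A.6) does not depend on $\xi_i$. The second is $Q_{ii}(\xi_i-b)^2$, where $b$ depends only on the other coordinates. Integrating over $\xi_i$ first gives

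$$
f(V)\le\rho f(V+\mathbb R\mathbf e_i).
$$

Starting from $\dim V\le(1-2\epsilon)n$, we can apply this inequality $\lceil\epsilon n\rceil$ times. Since $f\le1$, we get $f(V)\le\rho^{\epsilon n}$. Markov's inequality now gives (A.7) with $\delta=-(\epsilon/2)\log\rho$.

**Step 2 (a product formula).** Let $\mathbf Z$ be the $n\times p$ matrix with rows $\mathbf z_j'$. Its columns $\mathbf y_1,\dots,\mathbf y_p$ are independent copies of $\boldsymbol\xi$. With $\mathbf 1=(1,\dots,1)'$, set

$$
V_k=\operatorname{span}(\mathbf y_1,\dots,\mathbf y_{k-1}),\qquad D_k=d^2(\mathbf y_k,V_k+\mathbb R\mathbf 1),\qquad k=1,\dots,p.
$$

Since $\dim(V_k+\mathbb R\mathbf 1)\le p$, we may apply (A.7) conditionally on the earlier columns. The event $\mathcal E=\{\min_kD_k>\delta n\}$ therefore has probability at least $1-pe^{-\delta n}$, which tends to one.

By (A.6) with $\mathbf a=\mathbf 1$, we have $d^2(\mathbf y_k,V_k)=D_k+(\mathbf q_k'\mathbf y_k)^2$, where $\mathbf q_k$ depends only on the earlier columns and $\|\mathbf q_k\|\le1$. As $E\mathbf y_k\mathbf y_k'=\mathbf I$, it follows that $E(\mathbf q_k'\mathbf y_k)^2\le1$.

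Let $\bar{\mathbf z}=n^{-1}\sum_j\mathbf z_j$, and let $\mathbf G=\mathbf Z'\mathbf Z-n\bar{\mathbf z}\bar{\mathbf z}'$ be the Gram matrix of the centered columns. A Gram determinant is the product of the squared distances from each vector to the span of its predecessors. Since centering is the projection onto $\mathbf 1^\perp$,

$$
\det\mathbf G=\prod_{k=1}^pD_k,\qquad \det(\mathbf Z'\mathbf Z)=\prod_{k=1}^p\{D_k+(\mathbf q_k'\mathbf y_k)^2\}.
$$

On $\mathcal E$, the matrix $\mathbf S=\Gamma\mathbf G\Gamma'/(n-1)$ is thus invertible, and $r^2=(n-1)\bar{\mathbf z}'\mathbf G^{-1}\bar{\mathbf z}$. The formula for the determinant of a rank-one update gives, on $\mathcal E$,

$$
1+r^2\le1+n\bar{\mathbf z}'\mathbf G^{-1}\bar{\mathbf z}=\frac{\det(\mathbf Z'\mathbf Z)}{\det\mathbf G}
=\prod_{k=1}^p\Big\{1+\frac{(\mathbf q_k'\mathbf y_k)^2}{D_k}\Big\}
\le\exp\Big\{\frac1{\delta n}\sum_{k=1}^p(\mathbf q_k'\mathbf y_k)^2\Big\}.
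$$

The last exponent is nonnegative and has mean at most $1/\delta$. Hence $r=O_p(1)$. $\square$

**Proof of Theorem 1.** By Lemma A.2, $t=O_p(n/s)$ and $\kappa=O_p(n/s^2)$, and both tend to zero in probability. So Lemma A.1 applies with probability tending to one, and gives $W(\mu)=2t^2\{1+O_p(n^2/s^2)\}$. Substituting the value of $t$,

$$
\frac{2s^2W(\mu)}{N^2}=\frac{r^2}{(1+r/s)^2}\Big\{1+O_p\Big(\frac{n^2}{s^2}\Big)\Big\}=r^2+O_p\Big(\frac1s+\frac{n^2}{s^2}\Big).
$$

Both $1/s$ and $n^2/s^2$ are $o(n/s)$, so (2.3) follows. $\square$

**Remark A.1.** Theorem 1 also holds if the law of the components varies with $n$, provided its fourth moment is at most a constant $\mu_4$. Only the bound on $\rho$ needs to be made uniform. We have $E(\xi_1-b)^2=1+b^2$ and $E(\xi_1-b)^4\le8\mu_4(1+b^2)^2$. The Paley-Zygmund inequality gives $P\{(\xi_1-b)^2\ge1/2\}\ge1/(32\mu_4)$ for every $b$, so $\rho\le1-(1-e^{-\epsilon/2})/(32\mu_4)$.

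**Proof of Corollary 1.** The statistic $T^2$ does not depend on $\Gamma$. For i.i.d. standardized components with a finite fourth moment and $c_n\to c\in(0,1)$, Theorem 1 of Pan and Zhou (2011) gives

$$
\sqrt{\frac{n}{2c_n(1-c_n)^{-3}}}\Big(\frac{T^2}n-\frac{c_n}{1-c_n}\Big)\xrightarrow{d}N(0,1).
$$

The choice of divisor $n$ or $n-1$ in $\mathbf S$ does not affect this limit. By (2.3), $\zeta_n$ differs from the left side by $O_p(n^{1/2}/s+n^{5/2}/s^2)=o_p(1)$. $\square$

**Proof of Corollary 2.** Write $Y_n$ as a ratio of independent normalized chi-square variables. The central limit theorem and Slutsky's theorem give $(Y_n-1)/\sqrt{2/p+2/(n-p)}\xrightarrow{d}N(0,1)$. By Corollary 1, $\zeta_n$ has the same limit. Both distribution functions converge uniformly, because the limit is continuous. $\square$

## References

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* **21**, 1275-1294.

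Chen, B., Pan, G., Yang, Q. and Zhou, W. (2015). Large dimensional empirical likelihood. *Statist. Sinica* **25**, 1659-1677.

Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. *J. Comput. Graph. Statist.* **17**, 426-443.

Chen, S. X., Peng, L. and Qin, Y. L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711-722.

Cui, X., Li, R., Yang, G. and Zhou, W. (2020). Empirical likelihood test for a large-dimensional mean vector. *Biometrika* **107**, 591-607.

Emerson, S. and Owen, A. B. (2009). Calibration of the empirical likelihood method for a vector mean. *Electron. J. Statist.* **3**, 1161-1192.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079-1111.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

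Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A* **47**, 124-133.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237-249.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90-120.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC, Boca Raton.

Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Probab.* **21**, 1860-1910.

Roy, J. (1958). Step-down procedure in multivariate analysis. *Ann. Math. Statist.* **29**, 1177-1187.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015**, 9594-9617.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

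Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* **32**, 1215-1221.
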